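\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\bl}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ND}{\mathrm{NDrank}}
\newcommand{\rank}{\mathrm{rank}}

\begin{document}

\title{The Nondecreasing Rank of Rank-Three Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a matrix of rank one or two has a finite nondecreasing (ND) rank, then its ND rank equals its rank. It is shown here that at rank three the ND rank can already be asymptotically as large as that of any matrix. For every $p\geq 7$ we construct a poset with $p$ elements and a $p\times p$ matrix whose rank and nonnegative rank are three, and whose ND rank is finite and at least $p^2-8p^{3/2}$. No finite ND rank exceeds $p^2$. The poset has width three, which is the smallest width that allows this. Quadratic gaps also occur for familiar orders. For every umbrella order the maximum ND rank is attained exactly by a matrix of rank three, and for the collider order there is a matrix of rank three with finite ND rank at least $\lfloor (p-3)^2/4\rfloor$.
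\end{abstract}

\section{Introduction}

A nonnegative matrix factorization gains interpretability at the price of using more rank-one terms than an unconstrained factorization. McCormack \cite{McCormack} recently introduced nondecreasing (ND) factorizations, where the factors must also be monotone with respect to given partial orders on the rows and columns. The least number of terms needed is the ND rank. For matrices of rank one or two the constraints cost nothing: whenever an ND factorization exists, the ND rank equals the rank \cite[Thms 10, 11]{McCormack}. For a general $p\times p$ matrix, Carath\'eodory's theorem bounds a finite ND rank by $p^2$. This article asks how much of the rank-two theorem survives at higher ranks.

The theory of the nonnegative rank suggests that a good deal should survive. A nonnegative $p\times p$ matrix of rank three can have nonnegative rank at least $\sqrt{2p}$ \cite{FRT}, but its nonnegative rank is always $O(p^{2/3})$ \cite{Shitov}. By \cite[Thm 4]{McCormack} the same bounds hold for the ND rank when the order cones are simplicial, for example when both orders are chains. Nearly linear nonnegative rank has been obtained with matrices whose rank grows with $p$ \cite{KSZ}. We know of no earlier lower bound for the finite ND rank of a rank-three matrix that grows faster than $\sqrt p$.

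We show that for general orders low rank gives asymptotically no protection. The table below lists the largest finite ND rank of a $p\times p$ matrix of rank three, with the same order placed on the rows and the columns. Its last three lines are proved in this article.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Order & Attained at rank three & Upper bound at any rank\\
\hline\hline
Chain & between $\sqrt{2p}$ and $O(p^{2/3})$ & $p$\\
Umbrella with mode $1<l<p$ (Theorem \ref{thm:umbrella}) & exactly $l(p-l+1)$ & $l(p-l+1)$\\
Collider (Theorem \ref{thm:general}) & at least $\lfloor (p-3)^2/4\rfloor$ & $p^2$\\
Three chains with a top (Theorem \ref{thm:main}) & at least $p^2-8p^{3/2}$ & $p^2$\\
\hline
\end{tabular}
\end{center}
In the last line the lengths of the chains are chosen suitably, and the matrix also has nonnegative rank three. Thus the gap between the nonnegative rank and the ND rank is asymptotically as large as it could be.

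The closest earlier lower bounds put no restriction on the rank. For the collider, \cite[Thm 7]{McCormack} gives matrices of ND rank at least $2(p-1)$. These have the form $\sum_i\lambda_i\bl v_i\bl v_i^\intercal$ with extremal $\bl v_i$. Such a matrix of rank three has at most four distinct terms, since a plane contains at most four vertices of a cube. When the poset consists of equally long chains with a common top, the maximum ND rank is the classical Carath\'eodory number of a two-party Bell scenario. Donohue and Wolfe \cite{DW} bound this number from below, likewise by using perfect correlations. We instead work on a face of the finite ND rank cone that is cut out by the inequalities of Clauser, Horne, Shimony and Holt (CHSH) \cite{CHSH}. On this face a standard fooling set argument gives the lower bound. The main task is to find a suitable matrix of rank three on the face.

Sections \ref{sec:notation} and \ref{sec:prelim} fix notation and restate ND factorizations in terms of contingency tables. Section \ref{sec:face} describes the face. A matrix of rank three satisfying its equations is constructed in Section \ref{sec:table}, and Section \ref{sec:exist} proves that this matrix has an ND factorization. The main theorem appears in Section \ref{sec:main}, together with versions for typical matrices, rectangular matrices and tensors. Section \ref{sec:other} treats umbrellas, colliders and general posets.

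\section{Notation}
\label{sec:notation}

We follow \cite{McCormack}. The order cone $\mc C(\mc P)$ of a finite poset $\mc P$ consists of the nonnegative, nondecreasing vectors in $\mb R^{\mc P}$. The ND rank of $\bl T\in\mb R^{\mc P_1\times\mc P_2}$ is the least $r$ for which $\bl T=\sum_{i=1}^r\bl v_i\bl w_i^\intercal$ with $\bl v_i\in\mc C(\mc P_1)$ and $\bl w_i\in\mc C(\mc P_2)$. The definition for tensors is analogous. The matrices with ND rank at most $r$ form the set $\mc N_{\leq r}$, and those with finite ND rank form the cone $\mc N_{<\infty}$. The nonnegative rank is $\rank_+$. We write $[m]=\{1,\ldots,m\}$, and $c'=3-c$ for $c\in\{1,2\}$. The threshold function $\chi_s(i)$ equals $1$ if $i\leq s$ and $-1$ if $i>s$.

\section{Preliminaries on the ND Rank and Spider Posets}
\label{sec:prelim}

Three facts from \cite[Lemmas 6, 7 and Thm 12]{McCormack} will be used. A finite ND rank is at most the number of extremal rays of $\mc C(\mc P_1)$, it is at most $|\mc P_1||\mc P_2|$, and every set $\mc N_{\leq r}$ is closed. The extremal rays of an order cone are the indicator vectors of the non-empty, connected upsets \cite[Lemma 2]{McCormack}.

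\begin{definition}[Spider]
The spider $\mc S(n_1,\ldots,n_l)$ consists of disjoint, mutually incomparable chains of sizes $n_1,\ldots,n_l$, called arms, together with a greatest element, called the top.
\end{definition}

An umbrella order is a spider with two arms, and a collider is a spider whose arms have one element each. Moving from $0$ along an arm of size $n$ to the top, a vector has $n+1$ increments. We index these by the \textbf{levels} $0,\ldots,n$ of the arm. The increments along each arm sum to the top entry, and the vector is in the order cone exactly when all increments are nonnegative.

Suppose that the rows and columns of $\bl T$ are indexed by spiders. Taking increments in both modes gives a table $\Delta\bl T$ with one block for each pair consisting of a row arm and a column arm. This table is \textbf{balanced}: within any row or column, the sum over the levels of an arm does not depend on the arm. The map $\Delta$ is a rank-preserving linear bijection from matrices onto balanced tables.

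A \textbf{configuration} $\omega$ is a choice of one level on every row arm and every column arm. Let $\bl E(\omega)$ be the balanced table with a single one in each block, located at the levels chosen by $\omega$, and zeros elsewhere. A nonnegative measure $\pi$ on configurations \textbf{represents} the table $\sum_\omega\pi(\omega)\bl E(\omega)$, whose blocks are two-way margins of $\pi$. The next lemma is the familiar correspondence between hidden variable models and joint distributions \cite{Fine}.

\begin{lemma}
\label{lem:measure}
A matrix $\bl T$ is in $\mc N_{\leq r}$ if and only if $\Delta\bl T$ is represented by a sum of at most $r$ product measures. In particular, $\bl T\in\mc N_{<\infty}$ if and only if $\Delta\bl T$ is represented by some measure.
\end{lemma}
\begin{proof}
A non-zero vector in the order cone is specified by its positive top entry and one probability distribution on the levels of each arm. Hence the tables $\Delta(\bl v\bl w^\intercal)$, with $\bl v$ and $\bl w$ in the order cones, are exactly those represented by product measures. The last statement follows because point masses are product measures.
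\end{proof}

\section{A Face of the Finite ND Rank Cone}
\label{sec:face}

The CHSH inequality \cite{CHSH} states that the polynomial
\begin{align}
\label{eqn:chsh}
\sigma(A,X,B,Y)=2-AB-AY-XB+XY
\end{align}
is nonnegative on $[-1,1]^4$. We apply it to all thresholds of four ordinal variables. For $a,y\in\{0,\ldots,M\}$ and $x,b\in\{0,\ldots,L\}$, where $M,L\geq1$, define
\begin{align*}
\sigma_{sk}(a,x,b,y)=\sigma\big(\chi_s(a),\chi_k(x),\chi_k(b),\chi_s(y)\big),\qquad 0\leq s<M,\;\;0\leq k<L.
\end{align*}
The quadruple $(a,x,b,y)$ is \textbf{admissible} if every $\sigma_{sk}$ vanishes on it.

\begin{lemma}
\label{lem:admissible}
On $\{-1,1\}^4$ the polynomial $\sigma$ equals zero if at most one of $A\neq B$, $A\neq Y$, $X\neq B$ holds, and it equals four otherwise. A quadruple is admissible if and only if it has one of the following forms:
\begin{enumerate}
\item[(i)] $x=b$ and $y=a$;
\item[(ii)] $x=b=0$ and $y>a$, or $x=b=L$ and $y<a$;
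\item[(iii)] $y=a=0$ and $x>b$, or $y=a=M$ and $x<b$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first statement follows from $XY=(AB)(AY)(XB)$. It shows that quadruples of type (i) are admissible. If $x\neq b$ and $y\neq a$, thresholds separating both pairs show that the quadruple is not admissible. Suppose that $x=b$ and $y>a$. Then $\chi_s(a)\neq\chi_s(y)$ exactly when $a\leq s<y$, and for such $s$ we have $\chi_s(a)=1$. Admissibility is therefore equivalent to $\chi_k(b)=1$ for all $k$, which means $b=0$. The other three cases are symmetric.
\end{proof}

In a quadruple of type (i), which we call an \textbf{exchange}, each side holds a copy of a variable from the other side. To make such a copy cheap we store it as two digits. Fix $m\geq1$, put $N=m+1$, and let
\begin{align*}
\mc P_m=\mc S(m^2+1,\,m+1,\,m+1),\qquad |\mc P_m|=m^2+2m+4.
\end{align*}
Label the first level of the first arm by $\bar0=(0,0)$, its last level by $\bar N=(N,N)$, and its remaining levels by the pairs in $[m]^2$ in any order. On every arm the first and last levels are called \textbf{outer} and the others \textbf{inner}.

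A configuration for $\mc P_m\times\mc P_m$ is written as $(a,x,b,y)$. Here $a=(a_1,a_2)$ is the level on the first row arm and $x=(x_1,x_2)$ lists the levels on the other two row arms. The pairs $b$ and $y$ play the same roles for the columns. The configuration is admissible if both quadruples
\begin{align}
\label{eqn:quadruples}
(a_{c'},x_c,b_c,y_{c'}),\qquad c=1,2,
\end{align}
are admissible, with $M=L=N$.

Each product in \eqref{eqn:chsh} pairs a row variable with a column variable. Consequently, evaluating $\sigma_{sk}$ at the $c$th quadruple of $\omega$ is the same as applying a linear functional $\sigma^c_{sk}$ to $\bl E(\omega)$. A balanced table is \textbf{tight} if all of these functionals vanish on it. As $\sigma_{sk}\geq0$, a measure represents a tight table if and only if it is supported on admissible configurations.

\begin{lemma}
\label{lem:fooling}
Let $\bl T\in\mb R^{\mc P_m\times\mc P_m}$ and assume that $\Delta\bl T$ is tight. Then $\ND(\bl T)$ is at least the number of non-zero entries $(a,b)$ of $\Delta\bl T$ with both $a$ and $b$ inner.
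\end{lemma}
\begin{proof}
Represent $\Delta\bl T$ by a sum of $r$ product measures. Each is supported on admissible configurations. Take one of them and fix values $x$ and $y$ to which it gives positive mass. If it gives positive mass to an inner pair $(a,b)$, then $(a,x,b,y)$ is in its support. Types (ii) and (iii) are impossible for the quadruples \eqref{eqn:quadruples}, so $(a,b)=(y,x)$. Hence each product measure contributes to at most one inner entry $(a,b)$.
\end{proof}

\section{A Tight Table of Rank Three}
\label{sec:table}

Our table will be a Gram matrix for the nondegenerate, indefinite form
\begin{align*}
\ip{\bs\xi}{\bs\eta}=19\xi_0\eta_0+\xi_1\eta_1-19\xi_2\eta_2
\end{align*}
on $\mb R^3$. From now on angle brackets denote this form. We use six fixed vectors, listed here with their products:
\begin{align}
\label{eqn:products}
\begin{array}{|l|rrrr|}
\hline
 & \bl e & \bl f & \bl u_1 & \bl u_2\\
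\hline
\bl e=(1,0,0) & 19&0&0&0\\
\bl f=(0,3,0) & 0&9&12&6\\
\bl u_1=(0,4,1) & 0&12&-3&-11\\
\bl u_2=(0,2,1) & 0&6&-11&-15\\
\bl g=(6,19,-1) & 114&57&95&57\\
\bl h=(10,-57,-3) & 190&-171&-171&-57\\
\hline
\end{array}
\end{align}
In addition $\ip{\bl g}{\bl g}=1026$, $\ip{\bl g}{\bl h}=0$ and $\ip{\bl h}{\bl h}=4978$. Set
\begin{align*}
\bl w_1=m\bl g,\qquad \bl w_2=m\bl h+\tfrac{1}{6m}\bl e,\qquad K_c=\ip{\bl e}{\bl w_c}.
\end{align*}
For $c=1,2$ and $\bl v\in\{\bl f,\bl u_1,\bl u_2\}$ these values give
\begin{gather}
\label{eqn:weq}
\ip{\bl w_1}{\bl w_2}=19,\qquad \ip{\bl w_c}{\bl f-\bl u_{c'}}=0,\\
\label{eqn:wineq}
K_c>19m,\qquad \ip{\bl w_c}{\bl w_c}>19,\qquad \ip{\bl w_c}{\bl e\pm\bl v}>0.
\end{gather}
Since $\bl e,\bl f+\bl u_1,\bl f+\bl u_2$ form a basis, there are vectors $\bl n_1,\bl n_2$ with
\begin{align}
\label{eqn:n}
\ip{\bl n_c}{\bl e}=0,\qquad\ip{\bl n_c}{\bl f+\bl u_c}=1,\qquad\ip{\bl n_c}{\bl f+\bl u_{c'}}=0.
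\end{align}
There are also vectors $\bl d_1,\bl d_2$ with
\begin{align}
\label{eqn:d}
\ip{\bl d_c}{\bl f-\bl u_{c'}}=1,\qquad\ip{\bl d_c}{\bl w_{c'}}=0,\qquad\ip{\bl d_1}{\bl d_2}=\ip{\bl n_1}{\bl n_2}.
\end{align}
Indeed, $\bl d_2=\bl h+\tfrac1{20}(\bl u_2-\bl f)$ satisfies the first two equations. The vectors $\bl f-\bl u_2,\bl w_2,\bl d_2$ have the same span as $\bl f-\bl u_2,\bl h,\bl e$, which is $\mb R^3$, so the three equations for $\bl d_1$ can be solved.

Let $\delta>0$ be a small parameter. In this section and the next, $O(\cdot)$ refers to $\delta\to0$ with $m$ fixed. By the implicit function theorem the equation
\begin{align}
\label{eqn:conic}
2\phi+\ip{t\bl e+\phi\bl n_c}{t\bl w_c+\phi\bl d_c}=K_c\delta^2
\end{align}
has a unique small solution $\phi=\phi_c(t)$, which is analytic in $(t,\delta)$ near the origin. Uniqueness and Taylor expansion show that, for $|t|\leq\delta$,
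\begin{align}
\label{eqn:phi}
\phi_c(\pm\delta)=0,\qquad \phi_c(t)=\tfrac12K_c(\delta^2-t^2)+O(\delta^3),\qquad\phi_c'(t)=O(\delta).
\end{align}
Define four curves and a number $\gamma>0$ by
\begin{gather*}
\bl F_c(t)=\bl f+t\bl e+\phi_c(t)\bl n_c,\qquad \bl U_c(t)=\bl u_c+t\bl w_c+\phi_c(t)\bl d_c,\\
38\gamma^2=38+(K_1+K_2)\delta^2.
\end{gather*}
These curves are designed so that the CHSH inequality holds with equality at every pair of parameter values.

\begin{lemma}
\label{lem:identity}
For all $t,t'\in[-\delta,\delta]$,
\begin{gather}
\label{eqn:gram}
\ip{\bl F_1(t)-\bl f}{\bl F_2(t')-\bl f}=\ip{\bl U_1(t)-\bl u_1}{\bl U_2(t')-\bl u_2},\\
\label{eqn:identity}
\ip{\bl F_2(t')}{\bl F_1(t)}+\ip{\bl F_2(t')}{\bl U_2(t')}+\ip{\bl U_1(t)}{\bl F_1(t)}-\ip{\bl U_1(t)}{\bl U_2(t')}=38\gamma^2.
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{eqn:weq}, \eqref{eqn:n} and \eqref{eqn:d}, both sides of \eqref{eqn:gram} equal $19tt'+\phi_1(t)\phi_2(t')\ip{\bl n_1}{\bl n_2}$. Now substitute $\bl F_c=\bl f+\bl P_c$ and $\bl U_c=\bl u_c+\bl Q_c$ into the left side of \eqref{eqn:identity}. The constant term is $9+6+12+11=38$. The terms involving both $t$ and $t'$ cancel by \eqref{eqn:gram}. For each $c$ the remaining terms are
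\begin{align*}
\ip{\bl P_c}{\bl f+\bl u_c}+\ip{\bl Q_c}{\bl f-\bl u_{c'}}+\ip{\bl P_c}{\bl Q_c}=2\phi_c+\ip{\bl P_c}{\bl Q_c},
\end{align*}
and this equals $K_c\delta^2$ by \eqref{eqn:conic}.
\end{proof}

We discretize the curves along two nearly uniform grids
\begin{align}
\label{eqn:grid}
-\delta=t^c_0<t^c_1<\cdots<t^c_m=\delta,\qquad \big|t_i^c-\delta(2i/m-1)\big|<\delta^3,\qquad c=1,2.
\end{align}
All estimates below are uniform over such grids. Equally spaced grids suffice everywhere except in Theorem \ref{thm:general}. For $i\in[m]$ put
\begin{align*}
\bs\beta^c_0=\tfrac12\big(\gamma\bl e+\bl U_c(-\delta)\big),\qquad
\bs\beta^c_i=\tfrac12\big(\bl U_c(t^c_i)-\bl U_c(t^c_{i-1})\big),\qquad
\bs\beta^c_N=\tfrac12\big(\gamma\bl e-\bl U_c(\delta)\big).
\end{align*}
Define $\bs\alpha^c_0,\ldots,\bs\alpha^c_N$ in the same way from $\bl F_c$. Since $\phi_c(\pm\delta)=0$, the vectors $\bs\alpha^c_0$ and $\bs\alpha^c_N$ do not depend on $c$, and $\sum_{i\in[m]}\bs\alpha_i^c=\delta\bl e$. To the levels of the first arm we attach the vectors
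\begin{align*}
\bs\alpha_{\bar0}=\bs\alpha_0^c,\qquad\bs\alpha_{\bar N}=\bs\alpha_N^c,\qquad
\bs\alpha_{(i,j)}=\tfrac1m\big(\bs\alpha^1_i+\bs\alpha^2_j\big)-\tfrac{\delta}{m^2}\bl e,\quad i,j\in[m].
\end{align*}
They satisfy $\sum_{a:\,a_c=i}\bs\alpha_a=\bs\alpha^c_i$ for all $c$ and $i$. To the levels of the other two arms we attach the $\bs\beta^1_i$ and the $\bs\beta^2_i$.

Let $\bl D$ be the Gram matrix of the vectors attached to the levels. These vectors sum to $\gamma\bl e$ along each arm, so $\bl D$ is balanced. Define
\begin{align*}
\bl T_m=\Delta^{-1}\bl D.
\end{align*}
Thus $\bl T_m$ is the Gram matrix of the partial sums along the arms, with $\gamma\bl e$ at the top.

\begin{lemma}
\label{lem:tight}
The table $\bl D$ is tight. With $\tau_i=\delta\big((2i-1)/m-1\big)$, the vectors at inner levels satisfy
\begin{align}
\label{eqn:asymptotic}
\bs\alpha_a=\tfrac{\delta}{m^2}\big(\bl e-K_1\tau_{a_1}\bl n_1-K_2\tau_{a_2}\bl n_2\big)+O(\delta^3),\qquad
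\bs\beta^c_i=\tfrac\delta m\bl w_c+O(\delta^2).
\end{align}
\end{lemma}
\begin{proof}
For $0\leq s\leq m$, telescoping gives
\begin{align*}
\sum_a\chi_s(a_c)\bs\alpha_a=\bl F_c(t^c_s),\qquad\sum_{i=0}^N\chi_s(i)\bs\beta^c_i=\bl U_c(t^c_s).
\end{align*}
Every block of $\bl D$ has total $19\gamma^2$. Therefore $\sigma^1_{sk}(\bl D)=0$ is equation \eqref{eqn:identity} at $t=t^1_k$ and $t'=t^2_s$. As $\bl D$ is symmetric, $\sigma^2_{sk}(\bl D)=\sigma^1_{ks}(\bl D)=0$. For $i\in[m]$, \eqref{eqn:phi} and \eqref{eqn:grid} give
\begin{align*}
t^c_i-t^c_{i-1}=\tfrac{2\delta}m+O(\delta^3),\qquad\phi_c(t^c_i)-\phi_c(t^c_{i-1})=-\tfrac{2\delta}mK_c\tau_i+O(\delta^3),
\end{align*}
and \eqref{eqn:asymptotic} follows.
\end{proof}

\section{Existence of a Nondecreasing Factorization}
\label{sec:exist}

Tightness does not by itself place $\bl T_m$ in $\mc N_{<\infty}$. We construct a representing measure by using the three scales present in $\bl D$. Entries with two inner indices are $O(\delta^2)$, those with one inner index have order $\delta$, and those with none have order one. Configurations used to fit the entries at one scale only slightly disturb the entries at the next.

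\begin{lemma}
\label{lem:exist}
For all sufficiently small $\delta$ the table $\bl D$ is represented by a measure $\pi$. Moreover, $\pi$ can be chosen so that $(a_2,x_1,b_1,y_2)$ equals each exchange $(i,k,k,i)$, $0\leq i,k\leq N$, with positive mass.
\end{lemma}
\begin{proof}
To remove a configuration $\omega$ with weight $\lambda>0$ means to subtract $\lambda\bl E(\omega)$ from the current table. We start from $\bl D$ and remove admissible configurations until nothing is left. The current table stays balanced and tight throughout. The admissibility of each configuration used can be read off from Lemma \ref{lem:admissible}. The symbol $o$ denotes an outer level, $0$ or $N$.

\emph{Step 1: exchanges.} For all inner $a$ and $b$, remove the configuration with $x=b$ and $y=a$, with weight
\begin{align}
\label{eqn:inner}
\ip{\bs\alpha_a}{\bs\alpha_b}=19\delta^2/m^4+O(\delta^3)>0.
\end{align}
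This clears the inner entries $(a,b)$. For $k,i\in[m]$ and $c,d\in\{1,2\}$ it leaves
\begin{align}
\label{eqn:residual}
\ip{\bs\beta^c_k}{\bs\beta^d_i}-\ip{\bs\alpha^c_k}{\bs\alpha^d_i}
\end{align}
in the entry $(x_c=k,\,y_d=i)$. When $c\neq d$ this is zero, by taking differences in \eqref{eqn:gram}.

\emph{Step 2: the remaining inner entries $(x_c,y_c)$.} When $c=d$, the quantity \eqref{eqn:residual} equals
\begin{align*}
\big(\ip{\bl w_c}{\bl w_c}-19\big)\delta^2/m^2+O(\delta^3),
\end{align*}
which is positive by \eqref{eqn:wineq}. With this weight, remove the configuration that has $x_c=k$, $y_c=i$ and all other coordinates zero.

\emph{Step 3: inner levels of the first arms.} Fix an inner $a$. For $c=1,2$ define a measure $\mu^c_0$ on $\{a_c,\ldots,N\}$ and a measure $\mu^c_N$ on $\{0,\ldots,a_c\}$ as follows. Each point $i\neq a_c$ receives mass $\ip{\bs\alpha_a}{\bs\beta^c_i}$. By \eqref{eqn:asymptotic} this is positive, with leading term $K_c\delta^2/m^3$ for inner $i$ and $19\delta/(2m^2)$ for outer $i$. The mass at $a_c$ is chosen so that $\mu^c_o$ has total $Z_o=\ip{\bs\alpha_a}{\bs\alpha_{\bar o}}$.

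We must check that these last masses are positive. By \eqref{eqn:n} and \eqref{eqn:asymptotic}, for $|t|\leq\delta$,
\begin{align*}
\ip{\bs\alpha_a}{\bl f+\bl U_c(t)}=\tfrac{\delta}{m^2}K_c(t-\tau_{a_c})+O(\delta^3).
\end{align*}
Telescoping the sums of the $\bs\beta^c_i$ now yields
\begin{align*}
\mu^c_0(a_c)&=\tfrac12\ip{\bs\alpha_a}{\bl f+\bl U_c(t^c_{a_c})-\delta\bl e}
=\tfrac{\delta^2}{2m^2}\big(K_c/m-19\big)+O(\delta^3),\\
\mu^c_N(a_c)&=\tfrac12\ip{\bs\alpha_a}{-\bl f-\bl U_c(t^c_{a_c-1})-\delta\bl e}
=\tfrac{\delta^2}{2m^2}\big(K_c/m-19\big)+O(\delta^3).
\end{align*}
Both are positive by \eqref{eqn:wineq}.

For each $o$, and each $y$ in the support of $\mu^1_o\times\mu_o^2$, remove $(a,\bar o,\bar o,y)$ with weight $\mu^1_o(y_1)\mu^2_o(y_2)/Z_o$. This clears the entries $(a,b=\bar o)$ and the entries $(a,y_c=i)$ with $i\neq a_c$, none of which was changed in Steps 1 and 2. Balance forces the entries $(a,y_c=a_c)$ to vanish too, so row $a$ is zero.

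Do this for every inner $a$, and carry out the transposed procedure for every inner column $b$. The two procedures do not interfere, since the first uses only outer $b$ and the second only outer $a$. Neither changes an entry $(x_c,y_d)$ with two inner indices.

\emph{Step 4: inner levels of the other arms.} Fix $c$ and $k\in[m]$, and consider the row $x_c=k$. Its entries in inner columns are now zero. The configurations with $x_c=k$ removed so far have total weight $O(\delta^2)$. Hence its six entries in outer columns are
\begin{align*}
\tfrac{\delta}{2m}\ip{\bl w_c}{\bl e\pm\bl v}+O(\delta^2),\qquad\bl v\in\{\bl f,\bl u_1,\bl u_2\},
\end{align*}
and they are positive by \eqref{eqn:wineq}. Denote the entries in the columns $b=\bar o$, $y_{c'}=o$ and $y_c=o$ by $\rho_o$, $\rho'_o$ and $\nu_o$ respectively.

Balance gives $\rho_0+\rho_N=\rho'_0+\rho'_N=\nu_0+\nu_N$. Call this sum $Z$. Because all inner columns $b$ vanish, the equation $\sigma^c_{sk}-\sigma^c_{s,k-1}=0$ reduces to $\rho_0-\rho_N=\rho'_0-\rho'_N$. Thus $\rho_o=\rho'_o$.

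For all outer $o$ and $o'$, remove with weight $\rho_o\nu_{o'}/Z$ the configuration that has $x_c=k$, $y_c=o'$ and all other coordinates equal to $o$. This clears the row and touches no other inner row or column. Clear all inner rows $x_c$ in this way, and all inner columns $y_c$ by the transposed procedure.

\emph{Step 5: outer levels.} The remaining table $\bl R$ is supported on the outer rows and columns. The total weight removed so far is $O(\delta)$. Therefore $\bl R=\bl R_0+O(\delta)$, where $\bl R_0$ is the Gram matrix of the vectors $\tfrac12(\bl e\pm\bl f)$, $\tfrac12(\bl e\pm\bl u_1)$ and $\tfrac12(\bl e\pm\bl u_2)$, with the plus sign at level zero.

We represent $\bl R_0$ by a measure $\pi_0$ on twenty admissible configurations. Two of them have outer $a\neq b$, $x=b$ and $y=a$, and these receive weight $5/2$ each. In the others $a=b=\bar o$, a subset $J$ of $\{x_1,x_2,y_1,y_2\}$ takes the opposite outer level, and the rest take the level $o$. For each $o$ their weights are
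\begin{align*}
\begin{array}{|c|c|c|c|c|c|}
\hline
J&\emptyset&\{x_1\},\{y_1\}&\{x_2\},\{y_2\}&\{x_1,x_2\},\{y_1,y_2\}&\{x_1,y_1\},\{x_2,y_2\}\\
\hline
\text{weight of each}&2/8&1/8&13/8&11/8&2/8\\
\hline
\end{array}
\end{align*}
The measure $\pi_0$ has total mass $19$ and is invariant under swapping $0$ and $N$. The mass on which a row variable differs from a column variable is
\begin{align*}
\begin{array}{|c|ccc|}
\hline
&b&y_1&y_2\\
\hline
a&5&7/2&13/2\\
x_1&7/2&11&15\\
x_2&13/2&15&17\\
\hline
\end{array}
\end{align*}
By \eqref{eqn:products} these are the numbers $\tfrac12(19-\ip{\bl v}{\bl v'})$ for $\bl v,\bl v'\in\{\bl f,\bl u_1,\bl u_2\}$. So $\pi_0$ represents $\bl R_0$.

We claim that the twenty tables $\bl E(\omega)$ span all balanced, tight tables supported on the outer levels. Given such a table, first use the two configurations with $a\neq b$ to cancel the entries with $a\neq b$. Next use those with $|J|=1$ to cancel the entries with $x_c\neq b_c$ or $y_c\neq a_c$, and then those with $J=\emptyset$ to cancel the entries with $a=b$. By balance, all blocks involving $a$ or $b$ now vanish, and each block $(x_c,y_d)$ is a multiple of $\big[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\big]$. Tightness makes this multiple zero when $c\neq d$. When $c=d$, the block is cancelled by a multiple of the alternating sum over $J\subseteq\{x_c,y_c\}$ with $o=0$. This proves the claim.

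It follows that $\bl R-\bl R_0$ is a linear combination of the twenty tables with coefficients $O(\delta)$. All weights of $\pi_0$ are positive, so for small $\delta$ the table $\bl R$ is represented by a measure that is positive on all twenty configurations.

The weights from the five steps define $\pi$. The exchange $(i,k,k,i)$ receives positive mass in Step 1 if both $i$ and $k$ are inner, in Step 3 if exactly one is inner, and in Step 5 if neither is.
\end{proof}

\section{Rank-Three Matrices with Nearly Maximal ND Rank}
\label{sec:main}

\begin{theorem}
\label{thm:main}
For every $m\geq1$ and all sufficiently small $\delta$, the symmetric matrix $\bl T_m\in\mb R^{\mc P_m\times\mc P_m}$ satisfies
\begin{align*}
\rank(\bl T_m)=\rank_+(\bl T_m)=3,\qquad\rank_+(\Delta\bl T_m)\leq8,\qquad m^4\leq\ND(\bl T_m)<\infty.
\end{align*}
Consequently, for every $p\geq7$ there is a three-armed spider with $p$ elements and a $p\times p$ matrix of rank and nonnegative rank three whose ND rank is finite and at least $p^2-8p^{3/2}$.
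\end{theorem}
\begin{proof}
The ND rank is finite by Lemmas \ref{lem:measure} and \ref{lem:exist}. It is at least $m^4$ by Lemmas \ref{lem:fooling} and \ref{lem:tight} together with \eqref{eqn:inner}.

The matrix $\bl T_m$ is the Gram matrix of vectors that, as $\delta\to0$, converge to positive multiples of $\bl e$, $\bl e+\bl f$, $\bl e+\bl u_1$ and $\bl e+\bl u_2$. These span $\mb R^3$, so the rank is three. In the plane $\xi_0=1$ they are the points $(0,0),(3,0),(4,1),(2,1)$. All four lie in the open triangle
\begin{align*}
\xi_1>-1,\qquad20\xi_2<2\xi_1+17,\qquad8\xi_2>3\xi_1-13.
\end{align*}
The vertices of this triangle are $(1,-1,\tfrac34)$, $(1,9,\tfrac74)$ and $(1,-1,-2)$, and each has a positive product with each of the four vectors. Expanding the row vectors in the basis of vertices therefore gives $\bl T_m=\bl H\bl G$, where $\bl H$ has three columns and both factors have positive entries.

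Next, the eight vectors $\bl e\pm\bl f,\bl e\pm\bl u_1,\bl e\pm\bl u_2,\bl w_1,\bl w_2$ have an entrywise positive Gram matrix, by \eqref{eqn:products}--\eqref{eqn:wineq}. This remains true after subtracting a small positive multiple of $\bl e$ from each. The eight new vectors generate a cone whose interior contains $\bl e$ and the eight old vectors. For small $\delta$ this cone contains every $\bs\alpha_a$ and $\bs\beta^c_i$, by \eqref{eqn:asymptotic} and the definitions at the outer levels. Hence $\rank_+(\bl D)\leq8$.

Given $p$, take $m=\lfloor\sqrt{p-3}\rfloor-1$, so that $|\mc P_m|\leq p$. Add elements at the bottom of an arm and pad $\bl T_m$ with zero rows and columns. This changes none of the ranks. Since $m^2\geq(\sqrt{p-3}-2)^2\geq p-4\sqrt p$, we have $m^4\geq p^2-8p^{3/2}$.
\end{proof}

For chains, the ND rank is the nonnegative rank of the table of increments \cite[Thm 4]{McCormack}. Theorem \ref{thm:main} shows that for spiders a finite ND rank is not bounded by any function of that nonnegative rank. The width in the theorem cannot be lowered. A poset of width two is a union of two chains, so it has at most $(p/2+1)^2$ upsets, and this number bounds every finite ND rank.

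Although $\bl T_m$ lies on the boundary of $\mc N_{<\infty}$, its behaviour is shared by a set of positive measure among the matrices of rank three.

\begin{corollary}
Let $p=|\mc P_m|$. There is a non-empty open set of pairs of positive matrices $(\bl H,\bl G)\in\mb R^{p\times3}\times\mb R^{3\times p}$ with $m^4\leq\ND(\bl H\bl G)<\infty$. In particular, there are examples with integer factors.
\end{corollary}
\begin{proof}
Let $\bl z$ be the column of $\bl T_m=\bl H\bl G$ indexed by the top. Its increments $\ip{\bs\alpha_a}{\gamma\bl e}$ and $\ip{\bs\beta^c_i}{\gamma\bl e}$ are positive, so $\bl z$ is a strictly positive combination of all extremal rays of $\mc C(\mc P_m)$. Thus $\bl z\bl z^\intercal$ is interior to $\mc N_{<\infty}$, and so is $\bl T_m+\epsilon\bl z\bl z^\intercal$ for $\epsilon>0$. For small $\epsilon$ this matrix is outside the closed set $\mc N_{\leq m^4-1}$. As $\bl z$ is a positive combination of the columns of $\bl H$, the matrix equals $\bl H\bl G'$ with $\bl G'$ positive. A small neighbourhood of $(\bl H,\bl G')$ is the required set. It contains rational pairs, which can be rescaled to be integral.
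\end{proof}

The Carath\'eodory bound is also asymptotically attained in other formats.

\begin{corollary}
If $p_1\to\infty$ and $p_1\leq p_2=o(p_1^2)$, there are spiders of sizes $p_1$ and $p_2$ and a matrix of rank three with ND rank $(1-o(1))p_1p_2$.
\end{corollary}
\begin{proof}
Let $m_c=\lfloor(p_c-2\sqrt{p_{c'}}-4)^{1/2}\rfloor$ and $m=m_1m_2$. Merge levels of $\bl D$ by applying $i\mapsto\lceil i/m_2\rceil$ to the coordinates of $a$ and $y$, and $i\mapsto\lceil i/m_1\rceil$ to those of $b$ and $x$. The merged table belongs to spiders of sizes $m_c^2+2m_{c'}+4\leq p_c$. It has rank three because the outer levels are unchanged, and it is represented by the image of $\pi$. It is tight because its thresholds are among the original ones. The proof of Lemma \ref{lem:fooling} gives an ND rank of at least $m_1^2m_2^2=(1-o(1))p_1p_2$. Pad with zeros as before.
\end{proof}

\begin{corollary}
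Let $k$ be a fixed even number and $p=|\mc P_m|$. The order-$k$ tensor $\bl T_m^{\otimes k/2}$ has multilinear rank $(3,\ldots,3)$ and a finite ND rank of at least $m^{2k}=(1-o(1))p^k$.
\end{corollary}
\begin{proof}
Only the lower bound needs an argument. Each non-zero term of an ND factorization is a tensor product of matrices $\bl S_1,\ldots,\bl S_{k/2}$ of ND rank one. Apply one of the tightness functionals to $\Delta\bl S_j$, and take the positive top entry of each of the other factors. The resulting numbers are nonnegative and sum to zero over the terms. Hence every $\Delta\bl S_j$ is tight, and by Lemma \ref{lem:fooling} it has at most one non-zero inner entry $(a,b)$. Each term therefore contributes to at most one of the $m^{2k}$ positive entries of $\bl D^{\otimes k/2}$ that are indexed by inner levels of the first arms.
\end{proof}

\section{Umbrella, Collider and General Orders}
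\label{sec:other}

Keeping only one of the quadruples \eqref{eqn:quadruples} gives a matrix on a spider with two arms. Given $M,L\geq1$, take $m\geq\max(M,L)$ and let $\pi'$ be the image of the measure of Lemma \ref{lem:exist} under the map
\begin{align*}
(a,x,b,y)\mapsto\big(\min(a_2,M),\,\min(x_1,L),\,\min(b_1,L),\,\min(y_2,M)\big).
\end{align*}
We again write $(a,x,b,y)$ for the image. It is a configuration for $\mc S(M,L)\times\mc S(M,L)$, with row levels $(a,x)$ and column levels $(y,b)$. The thresholds $s<M$ and $k<L$ are unaffected by the map. Hence $\pi'$ is supported on admissible quadruples, and it gives positive mass to every exchange.

Let $\bl T'\in\mc N_{<\infty}$ be the matrix whose table is represented by $\pi'$. Its entries are the products of the following vectors, where $0\leq s<M$ and $0\leq k<L$:
\begin{align}
\label{eqn:umbrella}
\begin{array}{llll}
\text{rows:}&\tfrac12\big(\gamma\bl e+\bl F_2(t^2_s)\big),&\tfrac12\big(\gamma\bl e+\bl U_1(t^1_k)\big),&\gamma\bl e;\\[3pt]
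\text{columns:}&\tfrac12\big(\gamma\bl e+\bl U_2(t^2_s)\big),&\tfrac12\big(\gamma\bl e+\bl F_1(t^1_k)\big),&\gamma\bl e.
\end{array}
\end{align}
Both lists span $\mb R^3$ for small $\delta$, so $\bl T'$ has rank three.

\begin{theorem}
\label{thm:umbrella}
Let the rows and columns carry the umbrella order $z_1\prec\cdots\prec z_l\succ\cdots\succ z_p$, where $1<l<p$. The maximum ND rank is $l(p-l+1)$, and it is attained by a matrix of rank three.
\end{theorem}
\begin{proof}
The order is $\mc S(M,L)$ with $M=l-1$ and $L=p-l$. Its cone has $(M+1)(L+1)$ extremal rays, which gives the upper bound. We show that $\bl T'$ attains it.

Any measure representing $\Delta\bl T'$ is supported on admissible quadruples, since each $\sigma_{sk}$ has the same integral under it as under $\pi'$. By Lemma \ref{lem:admissible}, an admissible quadruple with $y\neq a$ is determined by $(a,y)$, and one with $x\neq b$ is determined by $(x,b)$. The masses of these quadruples are thus entries of $\Delta\bl T'$. The masses of the exchanges are then determined by the block $(a,b)$. So $\pi'$ is the only representing measure.

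No product set of admissible quadruples contains two distinct exchanges $(a,b,b,a)$ and $(\tilde a,\tilde b,\tilde b,\tilde a)$. If, say, $a<\tilde a$, the set would contain $(a,b,b,\tilde a)$, which forces $b=0$, and also $(\tilde a,b,b,a)$, which forces $b=L$. The case $b\neq\tilde b$ is symmetric. All $(M+1)(L+1)$ exchanges have positive mass under $\pi'$, so Lemma \ref{lem:measure} completes the proof.
\end{proof}

Weakening an order enlarges its cone and may lower the ND rank. For generic grids, however, most of the lower bound persists even when all relations within the arms are dropped. The use of generic parameters is in the spirit of \cite{DW,FRT}. Here there are only $O(p)$ parameters, so we count linearly independent functions of them.

\begin{theorem}
\label{thm:general}
Let $\mc I$ and $\mc J$ be non-empty subsets of a finite poset $\mc P$. Assume that no element of $\mc I$ is comparable to an element of $\mc J$, and that $\mc I\cup\mc J$ has an upper bound in $\mc P$. Then some matrix of rank three in $\mb R^{\mc P\times\mc P}$ has a finite ND rank of at least $(|\mc I|-1)(|\mc J|-1)$. For the collider with $p\geq3$ elements this gives $\lfloor(p-3)^2/4\rfloor$.
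\end{theorem}
\begin{proof}
Put $M=|\mc I|$ and $L=|\mc J|$. Using linear extensions, identify $\mc I$ and $\mc J$ with the arms of $\mc S(M,L)$, and identify an upper bound with the top. Extend a vector $\bl v$ on this spider to $\mc P$ as follows. If no element of $\mc I\cup\mc J$ is $\preceq z$, the value at $z$ is zero. Otherwise it is the value of $\bl v$ at the least upper bound, in the spider, of all such elements. This is a linear extension map that sends $\mc C(\mc S(M,L))$ into $\mc C(\mc P)$.

Applying this map to both modes of $\bl T'$ gives a matrix of rank three with a finite ND rank $r$. Restricting an optimal factorization gives
\begin{align}
\label{eqn:cube}
\bl T'=\sum_{i=1}^r\lambda_i\bl v_i\tilde{\bl v}_i^\intercal,\qquad\lambda_i\geq0,
\end{align}
where the vectors have entries in $[0,1]$ and top entry one.

Consider a term with $\lambda_i>0$. Let $(A_s)$ and $(X_k)$ be the entries of $2\bl v_i-\bl 1$ on the two arms, and let $(Y_s)$ and $(B_k)$ be those of $2\tilde{\bl v}_i-\bl 1$. The numbers $\sigma(A_s,X_k,B_k,Y_s)$ are nonnegative. Their weighted sum over the terms is zero by \eqref{eqn:identity} and \eqref{eqn:umbrella}, so they all vanish.

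We claim that if neither $(A_s)$ nor $(B_k)$ is constant, then both are sign vectors. Round all coordinates independently to random signs with the given means. As $\sigma$ is affine in each variable, every rounded $\sigma(A_s,X_k,B_k,Y_s)$ has mean zero and so vanishes almost surely. With positive probability the rounded $(A_s)$ takes both signs. On this event each $k$ has an $s$ with $A_s\neq B_k$, and Lemma \ref{lem:admissible} forces $X_k=B_k$ after rounding. The rounded $X_k$ and $B_k$ are independent of each other and of the event, so they must be deterministic. Hence $B_k=\pm1$. By symmetry $A_s=\pm1$, which proves the claim.

For each term, the matrix with entries $(A_s-A_0)(B_k-B_0)$, $s\in[M-1]$, $k\in[L-1]$, therefore has entries in $\{0,\pm4\}$. By \eqref{eqn:umbrella} and \eqref{eqn:cube}, the weighted sum of these matrices is the matrix $\bl W$ with
\begin{align*}
W_{sk}=\ip{\bl F_2(t^2_s)-\bl F_2(-\delta)}{\bl F_1(t^1_k)-\bl F_1(-\delta)}.
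\end{align*}
If $r<(M-1)(L-1)$, then $\bl W$ lies in one of the finitely many proper subspaces that are spanned by matrices with entries in $\{0,\pm4\}$.

Now fix a small $\delta$ and let the interior grid points range over the open box \eqref{eqn:grid}. The $W_{sk}$ are analytic functions on this box. They are linearly independent, because differentiating in both $t^2_s$ and $t^1_k$ annihilates all of them except $W_{sk}$, which becomes $19+O(\delta^2)\neq0$. Each proper subspace thus contains $\bl W$ only for a null set of grids. For almost every pair of grids we conclude that $r\geq(M-1)(L-1)$.

For the collider, split the $p-1$ minimal elements as evenly as possible between $\mc I$ and $\mc J$.
\end{proof}

\section{Conclusion and Future Directions}

The equality between rank and finite ND rank stops at rank two. For arbitrary orders it cannot be replaced at rank three by any bound of the form $(1-\epsilon)p^2$, even if the nonnegative rank is also three. For umbrella orders, assuming rank three does not lower the maximum ND rank at all. In particular, the singular values of a matrix are not a reliable guide to the number of terms in an exact ND factorization.

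Several questions remain. We do not know whether the loss of order $p^{3/2}$ in Theorem \ref{thm:main} is necessary, or whether the constant $1/4$ for the collider can be raised to one. When exactly one order cone is simplicial, the ND rank of a $p\times p$ matrix in $\mc N_{<\infty}$ is at most $p$, and our construction does not decide whether rank three can reach this order. Our tensor examples have even order and small multilinear rank, and it would be interesting to treat tensors of any order with real rank three. Finally, the bounds here concern exact factorizations and unspecified neighbourhoods of them. The number of terms needed to approximate a rank-three matrix in $\mc N_{<\infty}$ to a prescribed accuracy is still to be determined.

\end{document}
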